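\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A logistic inequality for quadratic droop voltage controllers:\\ a short proof of boundedness under non-vanishing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Jafarian, Sandberg and Johansson that a lossy, time-varying network of quadratic droop voltage controllers is uniformly and uniformly ultimately bounded. We prove it in a few lines, with explicit bounds, for nonnegative voltages, arbitrary angles, bounded gain--reference products, and gains (net of shunts) bounded away from zero. The original statement also admits gains that tend to zero, and in that generality it is false. For connected networks with nonzero line susceptances, positive references and the shunt convention of the original proof, we show that its conclusion holds exactly when one scalar damping signal is persistently exciting. The same short argument covers all these cases. For zero relative angles and constant positive net gains and references, we prove exponential convergence to the unique positive equilibrium from every positive initial state.
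\end{abstract}

\section{Introduction}\label{sec:int}
In a power network fed by inverters, voltage magnitudes are regulated by local feedback from reactive power. The quadratic droop controller of \cite{SDB} is such a feedback, designed for a power flow model in which relative angles are neglected. Jafarian, Sandberg and Johansson \cite{JSJ} coupled it to the full AC reactive power flow and recognized the closed loop as a Lotka-Volterra system. Their main theorem \cite[Proposition 4]{JSJ} asserts uniform boundedness and uniform ultimate boundedness in the presence of line losses and of time-varying angles, gains and references. The proof freezes time and treats the quadratic part of each frozen system by Gershgorin's theorem and a nonsmooth invariance principle. It then returns to the original system through a theorem on time-varying systems with a homogeneous approximation \cite{PAS}. This route involves bounds on the time derivatives of the coefficients and gives no value for the ultimate bound.\\[1mm]
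{\bf Main contributions:} First, we replace that chain of results by one scalar computation. When the net gains are bounded away from zero and the gain--reference products are bounded, adding the nodal equations gives a logistic inequality, which is linear in the reciprocal of the total voltage (Proposition \ref{pr:main}). No stability theorem is invoked, no coefficient is differentiated, and the bounds are explicit. Second, we settle the case of gains that approach zero, which the hypotheses of \cite{JSJ} allow. The theorem can then fail (Example \ref{ex:false}). For a connected network with nonzero line susceptances, positive references and the shunt convention of the original proof, we give a necessary and sufficient condition for its conclusion (Proposition \ref{pr:exact}). For these networks our computation thus proves every true instance of the original statement. Third, for zero relative angles and constant positive net gains and references, we use reciprocals to reprove the equilibrium and stability results \cite[Propositions 7 and 8]{JSJ}, with an explicit exponential rate (Proposition \ref{pr:dec}).

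We know of no earlier proof of the boundedness theorem other than that of \cite{JSJ}, but our tools are classical. Weighted sums of the states, and of their logarithms, are standard in Lotka-Volterra theory \cite{HS}. The idea of combining a weighted voltage sum with the sign of the total reactive power is taken from the boundedness analysis of conventional droop control in \cite{SOARS}. The sum of the voltages also appears in \cite[Proposition 3]{JSJ}, for the frozen quadratic systems only. Our simplification is to apply it directly to the full system. The reciprocal is Bernoulli's substitution for the logistic equation. Integral conditions over time windows are familiar from scalar population models \cite{VC} and from persistency of excitation \cite{LPPT}. Global stability of cooperative Lotka-Volterra systems is a classical subject \cite{Goh}, and Lyapunov functions of maximum type are standard for monotone systems \cite{FBJ}. The nonautonomous results of \cite{GKLS} assume cooperativity and diagonal dominance, which a lossy network need not have.

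Section \ref{sec:pre} states the model and the problem, and Section \ref{sec:model} adds up the nodal equations. Sections \ref{sec:ana} and \ref{sec:dec} treat the lossy and the decoupled network. A worked example follows in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.\\[1mm]
{\bf Notation}\\
We write $\R^n_+$ for the closed nonnegative orthant, ${\rm int}(\R^n_+)$ for its interior, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. For $\tau\in{\rm int}(\R^n_+)$, set $\tau_{\min}=\min_i\tau_i$ and $\tau_\Sigma=\sum_i\tau_i$.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Preliminaries}
The following notions concern a system $\dot x=F(x,t)$ and its solutions with $x(t_0)\in\R^n_+$. Both include existence for all $t\ge t_0$, and their constants may not depend on $t_0$.

\begin{definition}[Uniform boundedness]\label{def:ub}
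For each $R_1>0$ there is $R_2>0$ such that $\|x(t_0)\|\le R_1$ implies $\|x(t)\|\le R_2$ for all $t\ge t_0$.
\end{definition}

\begin{definition}[Uniform ultimate boundedness]\label{def:uub}
There is $R>0$ such that, for each $R_1>0$ and some $T=T(R_1)>0$, $\|x(t_0)\|\le R_1$ implies $\|x(t)\|\le R$ for all $t\ge t_0+T$.
\end{definition}

\subsection{Problem formulation}
The network is an undirected graph with nodes $1,\dots,n$, line set $\mathcal E$ and neighbor sets $\mathcal N_i$. Line $\{i,j\}$ has conductance $G_{ij}=G_{ji}\ge0$ and susceptance $B_{ij}=B_{ji}\le0$. Node $i$ has self-susceptance $B_i\le 0$, voltage magnitude $V_i$ and angle $\theta_i(t)$, and $\theta_{ij}=\theta_i-\theta_j$. Its controller has time constant $\tau_i>0$, gain $k_i(t)$ and reference $V_i^*(t)$. With $b_i=k_iV_i^*$, the closed loop of \cite{JSJ} is
\begin{equation}\label{eq:node}
\tau_i\dot V_i=V_i\Big[b_i-(k_i+|B_i|)V_i+\sum_{j\in\mathcal N_i}\big(|B_{ij}|\cos\theta_{ij}+G_{ij}\sin\theta_{ij}\big)V_j\Big].
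\end{equation}
The signals $\theta_i,k_i,b_i$ need only be measurable, with $k_i$ and $b_i$ locally bounded. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Define the \emph{shunt term} $s_i$ and the \emph{net gain} $a_i$ by
\[
s_i=|B_i|-\sum_{j\in\mathcal N_i}|B_{ij}|,\qquad a_i(t)=k_i(t)+s_i .
\]
The hypothesis of the boundedness theorem in \cite{JSJ} is the following.

\begin{assumption}\label{ass}
There are constants $c_k,c_r>0$ with $0<k_i(t)<c_k$ and $|b_i(t)|<c_r$ for all $i$ and $t$.
\end{assumption}

Our problem is to decide when \eqref{eq:node} satisfies Definitions \ref{def:ub} and \ref{def:uub} under this assumption, and to prove it directly.

\begin{remark}[Conventions]
The proofs in \cite{JSJ} take $s_i=B_i^{sh}\ge0$, where $B_i^{sh}$ is the shunt susceptance, whereas the model description there gives $s_i=-B_i^{sh}$. We follow the proofs, and assume $s_i\ge0$, when comparing statements. Propositions \ref{pr:main} and \ref{pr:dec} are phrased through $a_i$ and allow either sign. The restriction to $\R^n_+$, natural for voltage magnitudes, is necessary: with constant positive gains and references, a solution with one negative coordinate and all others zero escapes in finite time.
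\end{remark}

\section{Voltage dynamics as a scalar balance}\label{sec:model}
Write \eqref{eq:node} in the Lotka-Volterra form
\begin{equation}\label{eq:net}
\diag(\tau)\dot V=\diag(V)\big(b(t)+\Psi(t)V\big).
\end{equation}
Here $\Psi_{ii}=-(k_i+|B_i|)$, $\Psi_{ij}=|B_{ij}|\cos\theta_{ij}+G_{ij}\sin\theta_{ij}$ for $j\in\mathcal N_i$, and all other entries vanish. We call $W=\tau^TV$ the \emph{total voltage}. On $\R^n_+$ it satisfies
\begin{equation}\label{eq:norm}
\tau_{\min}\|V\|\le W\le\|\tau\|\,\|V\| .
\end{equation}

\begin{proposition}\label{pr:id}
Along a solution of \eqref{eq:net}, positive coordinates stay positive, zero coordinates stay zero, and $\dot W=b^TV+V^T\Psi V$. Moreover, for all $x\in\R^n$,
\begin{equation}\label{eq:id}
-x^T\Psi x=\sum_i a_ix_i^2+\sum_{\{i,j\}\in\mathcal E}|B_{ij}|\big(x_i^2+x_j^2-2x_ix_j\cos\theta_{ij}\big)\ \ge\ \sum_i a_ix_i^2 .
\end{equation}
\end{proposition}
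\begin{proof}
The first claim follows from $V_i(t)=V_i(t_0)\exp\big(\tau_i^{-1}\int_{t_0}^t(b+\Psi V)_i\,d\sigma\big)$. Adding the rows of \eqref{eq:net} gives $\dot W$. For \eqref{eq:id}, use $-\Psi_{ii}=a_i+\sum_{j\in\mathcal N_i}|B_{ij}|$ and collect the terms belonging to each line. The two conductance terms cancel because $\sin\theta_{ji}=-\sin\theta_{ij}$, and each parenthesis is at least $(|x_i|-|x_j|)^2$.
\end{proof}

At $x=V$, the sum over $\mathcal E$ in \eqref{eq:id} is the reactive power absorbed by the lines.

\section{Analysis: The lossy network}\label{sec:ana}
We begin with the boundedness theorem for net gains that stay away from zero. There is no restriction on the angles, the conductances or the graph.

\begin{proposition}[Main result]\label{pr:main}
Suppose that $a_i(t)\ge\kappa$ and $b_i(t)\le c\tau_i$ for all $i$ and $t$, where $\kappa,c>0$. Put $\bar W=c\|\tau\|^2/\kappa$. Then every solution of \eqref{eq:net} with $V(t_0)\in\R^n_+\setminus\{0\}$ exists for all $t\ge t_0$ and satisfies
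\begin{equation}\label{eq:bound}
\frac1{W(t)}\ \ge\ \frac{e^{-c(t-t_0)}}{W(t_0)}+\frac{1-e^{-c(t-t_0)}}{\bar W}.
\end{equation}
In particular, \eqref{eq:net} is uniformly bounded and uniformly ultimately bounded.
\end{proposition}
\begin{proof}
By Proposition \ref{pr:id} and \eqref{eq:norm}, $W>0$ and
\[
\dot W\le cW-\kappa\|V\|^2\le cW\big(1-W/\bar W\big).
\]
Thus $z=1/W$ satisfies $\dot z\ge-c(z-1/\bar W)$. Hence $e^{ct}(z-1/\bar W)$ is nondecreasing, which is \eqref{eq:bound} on the interval of existence.

The right side of \eqref{eq:bound} is a convex combination, so $W(t)\le\max\{W(t_0),\bar W\}$. By \eqref{eq:norm}, this excludes finite escape and gives uniform boundedness. The second term alone gives $W(t)\le2\bar W$ for $t\ge t_0+(\ln2)/c$, which is uniform ultimate boundedness with $R=2\bar W/\tau_{\min}$. The zero solution satisfies both upper bounds trivially.
\end{proof}

Taking $c=c_r/\tau_{\min}$ yields the following, which contains \cite[Corollary 1]{JSJ}.

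\begin{corollary}\label{cor}
If Assumption \ref{ass} holds, all $s_i\ge0$, and $\inf_{i,t}k_i(t)>0$, then \eqref{eq:net} is uniformly bounded and uniformly ultimately bounded. In particular, when all $s_i\ge 0$, this is so for any constant positive gains and references.
\end{corollary}

\begin{remark}
The entry time $(\ln 2)/c$ is independent of the initial state, and $\limsup_{t\to\infty}W(t)\le\bar W$. Since the angle signals are arbitrary, the estimates also hold along any solution in which the angles are generated by dynamics coupled to $V$.
\end{remark}

Assumption \ref{ass} by itself lets the gains tend to zero. No proof can cover all such gains, because \cite[Proposition 4]{JSJ} is false for some of them.

\begin{example}\label{ex:false}
Take any graph and any conductances, with $\tau_i=1$, $s_i=0$, $\theta_i=0$, a common gain $k(t)=1/(1+t^2)$ and a common reference $V^*(t)$. Then $V=\one/u$ solves \eqref{eq:net} whenever $u>0$ solves
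\[
\dot u=k-kV^*u .
\]
For $V^*=1+t^2$, Assumption \ref{ass} holds and $\dot u=k-u$. Hence $u\to0$ and every voltage tends to infinity.

A bounded reference does not rescue the statement. For $V^*=1$, Assumption \ref{ass} holds and $\dot u\le k$, so $u(t)\le u(t_0)+1/t_0$ for all $t\ge t_0>0$. Taking $u(t_0)$ small and $t_0$ large violates any proposed ultimate bound. In both cases the frozen quadratic systems of \cite{JSJ} are asymptotically stable on $\R^n_+$, but not uniformly in the freezing time.
\end{example}

The rest of this section determines which vanishing gains are admissible. The deciding quantity is the damping at the flat voltage profile,
\[
\delta(t)=-\one^T\Psi(t)\one=\sum_ia_i(t)+2\sum_{\{i,j\}\in\mathcal E}|B_{ij}|\big(1-\cos\theta_{ij}(t)\big).
\]

\begin{proposition}\label{pr:exact}
Let Assumption \ref{ass} hold. Suppose that the graph is connected, that $B_{ij}\ne0$ on every line, and that $s_i\ge0$ and $V_i^*(t)>0$ for all $i$ and $t$. Then \eqref{eq:net} is uniformly ultimately bounded if and only if there are $T,\varepsilon>0$ such that
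\begin{equation}\label{eq:pe}
\int_t^{t+T}\delta(\sigma)\,d\sigma\ge\varepsilon\qquad\text{for all }t .
\end{equation}
In that case it is also uniformly bounded.
\end{proposition}
\begin{proof}
Put $c=c_r/\tau_{\min}$. By Assumption \ref{ass}, $0<\delta(t)\le\bar\delta$ for some constant $\bar\delta$. Fix $\lambda\in(0,\bar\delta]$ with $n\lambda\le|B_{ij}|$ on every line.

\emph{Sufficiency.} Let $M$ and $m$ be the largest and smallest coordinates of $V\in\R^n_+$. Write each parenthesis in \eqref{eq:id} as $(V_i-V_j)^2+2V_iV_j(1-\cos\theta_{ij})$. The Cauchy--Schwarz inequality along a path from a largest to a smallest coordinate gives $\sum_{\mathcal E}(V_i-V_j)^2\ge(M-m)^2/n$. Since $W\le\tau_\Sigma M$, we obtain
\[
-V^T\Psi V\ \ge\ \delta m^2+\lambda(M-m)^2\ \ge\ \frac{\lambda\delta}{\bar\delta}\cdot\frac{M^2}{2}\ \ge\ \eta\,\delta\,W^2,
\qquad \eta=\frac{\lambda}{2\bar\delta\tau_\Sigma^2}.
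\]
So $\dot W\le cW-\eta\delta W^2$. For a nonzero solution, $z=1/W$ satisfies $\dot z\ge\eta\delta-cz$, and therefore
\begin{equation}\label{eq:bound2}
\frac1{W(t)}\ \ge\ \frac{e^{-c(t-t_0)}}{W(t_0)}+\eta\int_{t_0}^te^{-c(t-\sigma)}\delta(\sigma)\,d\sigma .
\end{equation}
The first term shows, without using \eqref{eq:pe}, that solutions are global and that $W\le e^{cT}W(t_0)$ on $[t_0,t_0+T]$ for any $T>0$. Under \eqref{eq:pe}, the second term gives $W(t)\le e^{cT}/(\eta\varepsilon)$ for $t\ge t_0+T$. Both boundedness properties follow from \eqref{eq:norm}.

\emph{Necessity.} The sum of column $j$ of $\Psi$ is
\[
-a_j-\sum_{i\in\mathcal N_j}|B_{ij}|(1-\cos\theta_{ij})+\sum_{i\in\mathcal N_j}G_{ij}\sin\theta_{ij}.
\]
The first two terms together are at least $-\delta\ge-(\bar\delta\delta)^{1/2}$. Also $|B_{ij}|\sin^2\theta_{ij}\le2|B_{ij}|(1-\cos\theta_{ij})\le\delta$. Hence every column sum is at least $-C\sqrt\delta$, where $C=\bar\delta^{1/2}+\sum_{\mathcal E}G_{ij}|B_{ij}|^{-1/2}$. As all $b_i>0$, along a positive solution the function $L=\sum_i\tau_i\ln V_i$ satisfies
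\[
\dot L=\one^Tb+\one^T\Psi V\ \ge\ -C\sqrt\delta\;W/\tau_{\min}.
\]
Let $R$ be as in Definition \ref{def:uub}, and put $\rho=eR$ and $T=T(\rho\sqrt n)$. For any $t_0$, start from $V(t_0)=\rho\one$. Every coordinate of $V(t_0+T)$ is at most $R$, so $L$ drops by at least $\tau_\Sigma$ over $[t_0,t_0+T]$. On that interval $W\le e^{cT}\rho\tau_\Sigma$ by \eqref{eq:bound2}. Consequently,
\[
\frac{\tau_{\min}}{C\rho e^{cT}}\ \le\ \int_{t_0}^{t_0+T}\sqrt{\delta}\,d\sigma\ \le\ \Big(T\int_{t_0}^{t_0+T}\delta\,d\sigma\Big)^{1/2}.
\]
The left side is positive and independent of $t_0$, which proves \eqref{eq:pe}.
\end{proof}

\begin{remark}
In the setting of Proposition \ref{pr:exact}, condition \eqref{eq:pe} holds as soon as a single gain is bounded away from zero, or a single $s_i$ is positive. In the latter case Assumption \ref{ass} needs no strengthening. Positivity of the references was used only for necessity.
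\end{remark}

\section{Analysis: The decoupled network}\label{sec:dec}
Now let $\theta_{ij}=0$ and let the gains and references be constant. Then
\begin{equation}\label{eq:dec}
(\Psi x)_i=-a_ix_i+\sum_{j\in\mathcal N_i}|B_{ij}|(x_j-x_i).
\end{equation}
The off-diagonal entries of $\Psi$ are nonnegative, that is, the system is cooperative. This allows us to take reciprocals node by node.

\begin{proposition}\label{pr:dec}
Let $\theta_{ij}=0$, and let all $a_i$ and $b_i$ be positive constants. Then \eqref{eq:net} has exactly one equilibrium $\bar V$ in ${\rm int}(\R^n_+)$. With $\gamma=\min_ib_i/\tau_i$, every solution with $V(0)\in{\rm int}(\R^n_+)$ satisfies
\begin{equation}\label{eq:rate}
\max_i\Big|\frac{\bar V_i}{V_i(t)}-1\Big|\le e^{-\gamma t}\max_i\Big|\frac{\bar V_i}{V_i(0)}-1\Big|,\qquad t\ge0 .
\end{equation}
Thus $\bar V$ is asymptotically stable, and its domain of attraction is ${\rm int}(\R^n_+)$. If all $s_i=0$ and all $V_i^*=V^*$, then $\bar V=V^*\one$.
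\end{proposition}
\begin{proof}
Interior equilibria are the positive solutions of $\Psi\bar V=-b$. By \eqref{eq:id}, $\Psi$ is invertible, so this equation has exactly one solution in $\R^n$. At an index $i$ minimizing $\bar V_i$, \eqref{eq:dec} gives $a_i\bar V_i\ge b_i>0$, so that solution is positive. The last claim of the proposition follows by substitution in \eqref{eq:dec}.

Solutions starting in the interior are positive and global by Propositions \ref{pr:id} and \ref{pr:main}. Put $y_i=\bar V_i/V_i-1$. Using $(k_i+|B_i|)\bar V_i=b_i+\sum_{j\in\mathcal N_i}|B_{ij}|\bar V_j$ and $\bar V_j=(1+y_j)V_j$, we find
\begin{align*}
\tau_i\dot y_i&=(k_i+|B_i|)\bar V_i-(1+y_i)\Big(b_i+\sum_{j\in\mathcal N_i}|B_{ij}|V_j\Big)\\
&=-b_iy_i+\sum_{j\in\mathcal N_i}|B_{ij}|V_j\,(y_j-y_i).
\end{align*}
The function $\phi=\max_iy_i^2$ is locally Lipschitz in $t$. Wherever it is differentiable, $\dot\phi=2y_i\dot y_i$ for any maximizing index $i$, because $\phi-y_i^2$ has a minimum there. For such an index $y_i(y_j-y_i)\le0$ for all $j$. Hence $\dot\phi\le-2\gamma\phi$, which gives \eqref{eq:rate}.

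Stability and attraction follow from $V_i=\bar V_i/(1+y_i)$. No other initial state is attracted to $\bar V$, since a coordinate that vanishes at some time stays zero.
\end{proof}

\section{A worked example}\label{sec:ex}
Consider the five-node network simulated in \cite{JSJ}, with zero shunts, $k_i=5$, $V_i^*=2$ and $V(0)=(1.8,1.6,1.4,1.2,1)^T$, and take $\tau_i=1$. Proposition \ref{pr:main} applies with $\kappa=5$, $c=10$ and $\bar W=10$. For all angle signals and all conductances,
\[
\sum_iV_i(t)\le\frac{70}{7+3e^{-10t}}<10,\qquad t\ge 0,
\]
so the mean voltage stays below the reference. For zero relative angles, Proposition \ref{pr:dec} gives $|2/V_i(t)-1|\le e^{-10t}$ at every node. The total voltage then tends to $10$, so the constant $\bar W$ cannot be lowered in general.

\section{Conclusions}\label{sec:con}
With net gains bounded away from zero and bounded gain--reference products, boundedness of a lossy quadratic droop network follows by adding the nodal equations and taking a reciprocal. When gains may vanish, the statement of \cite{JSJ} needs a correction, and for the networks of Proposition \ref{pr:exact} the missing hypothesis is exactly \eqref{eq:pe}. In the decoupled case with constant positive net gains and references, nodal reciprocals give exponential convergence on the open orthant. Positive lower bounds on the individual voltages of a lossy network are not addressed here.

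\end{document}
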